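# Linear extension and the Hahn–Banach Theorem are independent in ZF

Claude

*Autonomous unpublished manuscript*

CONTENTS

Introduction
§ 1. Averages on regular trees
§ 2. Linear forms in symmetric models
§ 3. Independence of the two extension principles
§ 4. Equivalent forms of the relative Krein Theorem
References

## Introduction

The object of this paper is to locate a limit to the equivalences established in Hoang Tuy's memoir [5]. Two principles are involved.

(HB) *Every sublinear function on a real linear space majorizes a linear form.*

(LE) *Every linear form on a subspace of a real linear space extends to a linear form on the whole space.*

The first is the Hahn–Banach Theorem. We prove that in ZF, set theory without the axiom of choice, neither principle implies the other. In particular there is a model of ZF in which every finitely solvable system of real linear equations has a solution, while the Hahn–Banach Theorem is false. Here and in all independence statements ZF is assumed consistent.

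Tuy presents the main theorems on convex inequalities as forms of (HB). After his Theorem 3.2 he also derives a version of Krein's Theorem that needs no interior point.

(K\*) *Let $Y$ be a linear space quasi-ordered by a convex cone $N$. Let $X$ be a subspace such that an element of $Y$ has a minorant in $X$ if and only if it has a majorant in $X$. Then every positive linear form on $X$ extends to a positive linear form on $Y$.*

This statement is absent from his final list of equivalents, and we show that it cannot be added. It is equivalent to the conjunction of (HB) and (LE). So are the separation theorem with relative interior points, and Theorem 1.1 of [5] for infinitely many multipliers, each either confined to a compact interval or free. These propositions are therefore strictly stronger than (HB), and strictly stronger than their purely linear case (LE). They do not imply the axiom of choice.

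One construction gives all of this. To the regular tree of degree $d$ we attach a model $\mathfrak M_d$ of ZF, with the following outcome.

| degree $d$ | $1$ | $2$ | $3,4,\dots$ | $\infty$ |
|---|---|---|---|---|
| (HB) | true | true | false | false |
| (LE) | true | false | false | true |

The last column is the main result. Countable choice fails in all these models, and we do not decide whether (LE) implies (HB) in its presence.

Let us recall what is known. The prime ideal theorem (BPI) implies (HB) [8] and does not imply the axiom of choice [3], and (HB) does not imply (BPI) [13]. Morillon [10] showed that, over any field, linear extension is equivalent to the existence of a non-zero form on each non-zero space. She also showed that over the rationals it implies choice for sets ordered like the integers. Over finite fields it follows from (BPI) [6]. In set theory with atoms, (HB) and (LE) together do not imply choice [12]. For ZF, Question 1.2 of [11] asks whether linear extension over some field implies choice. Our result shows that over a subfield of the complex numbers it does not even imply (HB). We know of no earlier model, with or without atoms, in which (LE) holds and (HB) fails. The reverse non-implication can also be obtained from Morillon's argument and a recent theorem of Zapletal [15]; see § 4.

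In Section 1 we construct invariant averages on the tree of infinite degree. Some of their weights are negative, as in the measures of Harman and Snowden [4]. Such averages preserve equations but not inequalities. In Section 2 we use them to produce linear forms in symmetric models. The use of a maximal invariant object comes from Halpern and Lévy [3]. The partition argument is Harrington's (see [1]), and it has been applied to prime ideals by Ransom [14]. Averaging with positive weights goes back to [13] and [10]. Section 3 establishes the table, and Section 4 returns to the propositions of [5].

Linear spaces are real unless the contrary is stated, and sublinear functions are finite. We write $R^{(J)}$ for the space of finitely supported real functions on $J$, and $\delta_j$ for its unit vectors. Sections 1 and 2 take place in a ground model satisfying the axiom of choice.

## § 1. Averages on regular trees

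**1. Two invariance conditions.** Let $G$ be a group of permutations of a countable set $T$. An *average* on $G$ is a finitely supported real function $m$ on $G$ with sum $1$. Negative values are allowed.

For $h\in G$ let $mh$ be the image of $m$ under $g\mapsto gh$. For a finite $S\subset T$ let $m|S$ be its image under the restriction map $g\mapsto g|S$. The norm $\|\cdot\|$ is the sum of absolute values. We consider two conditions on $G$.

(A) *There are averages $m_1,m_2,\dots$ such that, for each $h\in G$ and each finite $S\subset T$, we have $(m_kh)|S=m_k|S$ for all large $k$.*

(B) *There are non-negative averages $m_1,m_2,\dots$ such that, for each $h\in G$ and each finite $S\subset T$, we have $\|(m_kh)|S-m_k|S\|\to0$.*

In verifying either condition one may enlarge $S$.

LEMMA 1.1. *If each of the groups $G_n$, acting on $T_n$ $(n=0,1,\dots)$, fulfils* (A), *then so does $\prod_nG_n$, acting on the disjoint union of the $T_n$. The same holds for* (B).

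Proof. Let $m_{n,k}$ be the given averages. Let $m_k$ be the product of the $m_{n,k}$ for $n<k$ and of the unit masses at the identity for $n\ge k$. Suppose that $S$ lies in the first $r$ sets $T_n$, and let $k\ge r$. Since every factor has sum $1$, the image $m_k|S$ is the product of the $r$ images $m_{n,k}|(S\cap T_n)$, and similarly for $m_kh$. This proves the assertion for (A). For (B), use the fact that the distance between two products of probability distributions is at most the sum of the distances between their factors. ∎

**2. A preliminary result on finite trees.** Let $T^d$ be the tree in which every vertex has $d$ neighbours. Thus $T^1$ is an edge and $T^2$ is a line. We realize $T^\infty$ as the tree of finite sequences of non-negative integers, with the empty sequence $o$ as root. Every isomorphism between finite subtrees of $T^\infty$ extends to an automorphism of $T^\infty$.

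Let $B_k\subset T^\infty$ consist of the sequences of length at most $k$ with entries less than $k$. An *embedding* of trees is an injective map preserving adjacency. For a finite tree $A$, a vertex $x\in A$ and $k\ge|A|$, let $u_k(A,x)$ be the uniform distribution on the embeddings $A\to B_k$ that send $x$ to $o$.

The automorphisms of $B_k$ fixing $o$ act transitively on these embeddings, as one sees by matching two embeddings level by level. An invariant distribution on a transitive set is uniform. Hence

$$u_k(A,x)|A'=u_k(A',x)\quad\text{for every subtree }A'\subset A\text{ containing }x.\tag{1.1}$$

For $k>|A|$, attach to $A$ a new leaf $x'$ adjacent to $x$, and let $u'_k(A,x)$ be the restriction to $A$ of $u_k(A\cup\{x'\},x')$. Put

$$M_k(A)=\frac12\sum_{x\in A}\Big[u_k(A,x)+(1-\deg_Ax)\,u_k'(A,x)\Big].\tag{1.2}$$

This definition is invariant under isomorphisms of $A$.

LEMMA 1.2. *The sum of $M_k(A)$ is $1$, and $M_k(A)|A'=M_k(A')$ for every non-empty subtree $A'\subset A$.*

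Proof. The degrees add up to $2|A|-2$, which gives the first assertion.

For the second it suffices to remove one leaf $y$, with neighbour $z$. Let $A'=A\setminus\{y\}$. By (1.1), for $x\in A'$ the distributions $u_k(A,x)$ and $u_k'(A,x)$ restrict to $u_k(A',x)$ and $u_k'(A',x)$. Their coefficients in (1.2) are the same for $A$ as for $A'$, with one exception: $\deg_Az=\deg_{A'}z+1$ produces the extra term $-\frac12u'_k(A',z)$.

Since $\deg_Ay=1$, the vertex $y$ contributes only $\frac12u_k(A,y)$. By definition this restricts to $\frac12u_k'(A',z)$, which cancels the extra term. ∎

**3. Forests.** From now on $T$ denotes the disjoint union of copies $T_0,T_1,\dots$ of $T^d$, and $G=\prod_n\operatorname{Aut}T_n$.

THEOREM 1.3. *The pointwise stabilizer in $G$ of any finite set of vertices fulfils* (A) *if $d=1$ or $d=\infty$, and fulfils* (B) *if $d\le2$.*

Proof. By Lemma 1.1 it suffices to treat the pointwise stabilizer $G'$ of a finite set $Q$ in $\operatorname{Aut}T^d$.

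For $d=1$ the group is finite, and its uniform distribution gives both conditions. For $d=2$ it is a subgroup of the infinite dihedral group, hence countable and amenable. The uniform distributions on a right Følner sequence give (B).

Let $d=\infty$ and $Q\neq\emptyset$. We may assume $o\in Q$. For $k$ so large that $Q\subset B_k$, take the uniform distribution on the automorphisms of $B_k$ fixing $Q$ pointwise. Extending each of them to $T^\infty$ gives an average $m_k$ on $G'$. Let $h\in G'$, and let $S\supset Q$ be a finite subtree. Once $S\cup hS\subset B_k$, the map $h|S$ extends to an automorphism of $B_k$ fixing $Q$. Therefore $(m_kh)|S=m_k|S$.

Finally let $d=\infty$ and $Q=\emptyset$. Put $l=|B_k|+1$. Extending each embedding $B_k\to B_l$ to an automorphism of $T^\infty$ turns $M_l(B_k)$ into an average $m_k$. Let $S$ be a finite subtree with $S\cup hS\subset B_k$. By Lemma 1.2,
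$$m_k|S=M_l(S),\qquad m_k|hS=M_l(hS).$$
Composition with the isomorphism $h|S$ carries $M_l(hS)$ to $M_l(S)$. So $(m_kh)|S=m_k|S$. ∎

## § 2. Linear forms in symmetric models

We use the standard theory of symmetric extensions ([7], Chapter 5). Vertices are represented by sets of generic sets, in the manner of Cohen and of Jech and Sochor.

**1. The models.** Let $V$ be a model of ZFC. Put $\lambda=\beth_\omega$ and $I=T\times\lambda$. Let $P$ be the set of countable partial functions from $I\times\omega_1$ to $\{0,1\}$, with $q\le p$ meaning $q\supset p$.

The *row* of $p$ at $i\in I$ is the partial function $p(i,\cdot)$. We denote by $s(p)$ the countable set of indices with non-empty row, and by $p|F$ the restriction of $p$ to $F\times\omega_1$.

Let $\Gamma$ be the group of permutations of $I$ of the form
$$\pi(v,\xi)=(gv,\pi_v\xi),$$
where $g\in G$ and each $\pi_v$ is a permutation of $\lambda$. Those with $g=1$ form a normal subgroup $\Gamma_0$. We identify $G$ with the subgroup in which all $\pi_v$ are the identity.

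For a finite $E\subset I$ let $\Gamma(E)$, $\Gamma_0(E)$, $G(E)$ be the pointwise stabilizers of $E$ in these groups. Then $\Gamma_0(E)$ is normal in $\Gamma(E)$, and
$$\Gamma(E)=G(E)\,\Gamma_0(E).\tag{2.1}$$
The group $G(E)$ is of the kind considered in Theorem 1.3.

The group $\Gamma$ acts on conditions and on names. A finite set $E$ *supports* a name if $\Gamma(E)$ fixes that name. The values of the hereditarily finitely supported names under a generic filter $\mathbf G$ form a model $\mathfrak M_d$ of ZF, with $V\subset\mathfrak M_d\subset V[\mathbf G]$. We call these names *symmetric*. The sign $\Vdash$ always refers to $V[\mathbf G]$, where choice holds.

Since $P$ is countably closed, the three models have the same real numbers and the same sequences of real numbers. In particular $R$ is well-orderable in $\mathfrak M_d$.

Each $i\in I$ gives a generic set $x_i\subset\omega_1$, and these sets are distinct. Let $a_v=\{x_{(v,\xi)}:\xi<\lambda\}$. The canonical names satisfy $\pi\dot a_v=\dot a_{gv}$. Hence $\mathfrak M_d$ contains the forest $\mathbf T=\{a_v:v\in T\}$, with the adjacency inherited from $T$, and the sequence $(\mathbf T_n)$ of its components.

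We say that $\pi$ *preserves* a name $\dot c$, symmetric or not, if every condition forces $\pi\dot c=\dot c$.

LEMMA 2.1. *Let $F\subset I$ be finite. A name for a real number that is preserved by $\Gamma_0(F)$ is preserved by $\Gamma(F)$.*

Proof. Suppose $p\Vdash\dot c=c$ with $c\in R$, and let $q\le p|F$. Some $\pi\in\Gamma_0(F)$ moves $s(p)\setminus F$ off $s(q)$. Then $\pi p$ is compatible with $q$ and forces $\dot c=c$. It follows that $p|F\Vdash\dot c=c$.

Any $\pi\in\Gamma(F)$ fixes $p|F$, so this condition also forces $\pi\dot c=c$. Since the conditions $p$ deciding $\dot c$ are dense, the lemma follows. ∎

LEMMA 2.2. *Every real function in $\mathfrak M_d$ on the directed edges of $\mathbf T$ is, for all large $n$, constant on the directed edges of $\mathbf T_n$. The same holds for functions on vertices.*

Proof. Let $E$ support a symmetric name $\dot y$ of the function. Let $\dot c_{uv}$ name the value of $\dot y$ at $(\dot a_u,\dot a_v)$, or $0$ if that value is not a real number. This name is preserved by $\Gamma_0(E)$, hence by $\Gamma(E)$.

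For large $n$ the group $\Gamma(E)$ contains $\operatorname{Aut}T_n$. For $g$ in the latter group it is therefore forced that $\dot c_{uv}=g\dot c_{uv}=\dot c_{gu,gv}$. Since $\operatorname{Aut}T_n$ is transitive on directed edges, the first assertion follows. A function on vertices can be regarded as a function of the initial vertex of an edge. ∎

**2. A partition lemma.** We use the following consequence of the Erdős–Rado Theorem [2]. If $r$ is finite and the $r$-element subsets of a set of $\beth_\omega$ ordinals are coloured with $2^{\aleph_0}$ colours, then there is a homogeneous subset of order type $\omega_1$.

LEMMA 2.3. *Let $\Lambda$ be a set of $\beth_\omega$ ordinals and let $n\ge1$. Suppose that each increasing $n$-tuple $\alpha$ from $\Lambda$ is given one of $2^{\aleph_0}$ labels and an injective sequence $e_\alpha(1),e_\alpha(2),\dots$ Then there are countably infinite subsets $H_1<\dots<H_n$ of $\Lambda$ such that all tuples in $H_1\times\dots\times H_n$ have the same label, and for any two of them*
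$$e_\alpha(k)=e_\beta(l)\ \Longrightarrow\ k=l.\tag{2.2}$$

Proof. Colour each $2n$-element subset of $\Lambda$ by recording the labels of its $n$-element subsets and, for each pair $\alpha,\beta$ of them, the relation $\{(k,l):e_\alpha(k)=e_\beta(l)\}$. The subsets are identified by their positions. Let $H=\{h_\gamma:\gamma<\omega_1\}$ be homogeneous, listed increasingly.

The union of two tuples from $H$ can be completed to a $2n$-element set by adding larger elements of $H$. Hence the label is constant on tuples from $H$, and the relation just recorded depends only on the order pattern of the pair $(\alpha,\beta)$.

Put $H_i=\{h_{\omega\cdot i+2j}:j<\omega\}$. Suppose that $\alpha,\beta\in\prod H_i$ and $e_\alpha(k)=e_\beta(l)$. Take any $i$ with $\alpha_i\ne\beta_i$, and form $\alpha'$ by replacing $\alpha_i$ with the next element of $H$. The pair $(\alpha',\beta)$ has the same pattern as $(\alpha,\beta)$. Therefore
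$$e_{\alpha'}(k)=e_\beta(l)=e_\alpha(k).$$
Any two tuples of $\prod H_j$ that differ only in place $i$ have, in one order or the other, the pattern of $(\alpha,\alpha')$. So their sequences have the same $k$-th term.

Passing from $\alpha$ to $\beta$ one entry at a time, we obtain $e_\beta(k)=e_\alpha(k)=e_\beta(l)$. Thus $k=l$. ∎

**3. Forms invariant under $\Gamma_0(E)$.** By a *problem* we mean a linear space $W$, a subspace $W_1$, and a sublinear function $\rho$ on $W_1$. We put $\rho=+\infty$ outside $W_1$. A *solution* is a linear form $\psi\le\rho$ on $W$.

Thus (HB) concerns the problems with $W_1=W$. The principle (LE) concerns those in which $\rho$ is linear on $W_1$, for then a solution coincides with $\rho$ on $W_1$.

Under the axiom of choice, a linear form $\psi_0\le\rho$ on any subspace $W_0$ extends to a solution. Indeed, extend its restriction from $W_0\cap W_1$ to $W_1$ by the Hahn–Banach Theorem. Together with $\psi_0$ this defines a form on $W_0+W_1$, which is then extended arbitrarily.

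Consider a problem in $\mathfrak M_d$, with symmetric names $\dot W,\dot W_1,\dot\rho$ supported by $E$. The name $\dot W$ is understood to include the linear operations. By a definition by cases, with the zero space as alternative, we may assume that every condition forces these to be the names of a problem. The same applies to either of the two special types just mentioned.

Fix a set $\mathcal W$ of symmetric names, closed under $\Gamma(E)$, such that each of them is forced to lie in $\dot W$ and every element of $\dot W$ is forced to be the value of one of them.

LEMMA 2.4. *There is a name $\dot\psi$, fixed by $\Gamma_0(E)$, that is forced to be a solution.*

Proof. Call a set $\Sigma\subset P\times\mathcal W\times R$ *admissible* if it is invariant under $\Gamma_0(E)$ and
$$q\Vdash\ \sum_jb_jc_j\le\dot\rho\Big(\sum_jb_j\dot w_j\Big)\tag{2.3}$$
for any finitely many triples $(p_j,\dot w_j,c_j)\in\Sigma$, any real numbers $b_j$, and any common extension $q$ of the $p_j$. By Zorn's lemma in $V$ there is a maximal admissible set $\Sigma$.

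Let $\dot\psi$ be the name that contains the pair $(\dot w,c)$ under the condition $p$, for each $(p,\dot w,c)\in\Sigma$. It is fixed by $\Gamma_0(E)$. By (2.3) and $\rho(0)=0$, its pairs are forced to span the graph of a linear form majorized by $\rho$ on some subspace. Let $\dot\chi$ be a name for a solution extending this form. No invariance is required of $\dot\chi$.

It remains to show that $\dot\psi$ is forced to be everywhere defined. Given $\dot w\in\mathcal W$ and $p\in P$, we shall find $(p',\dot w,c)\in\Sigma$ with $p'$ compatible with $p$.

*Choice of $p'$ and $c$.* Take a support $F$ of $\dot w$ properly containing $E$, and write
$$F\setminus E=\{(v_1,\xi_1),\dots,(v_n,\xi_n)\}.$$
Extend $p$ so that its rows at these $n$ indices are pairwise incompatible.

Let $\Lambda$ consist of the ordinals below $\lambda$ not occurring in $E$. For each increasing $n$-tuple $\alpha$ from $\Lambda$ choose $\pi_\alpha\in\Gamma_0(E)$ with $\pi_\alpha(v_i,\xi_i)=(v_i,\alpha_i)$ for all $i$. Then choose $p_\alpha\le\pi_\alpha(p|F)$ and $c_\alpha\in R$ such that
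$$p_\alpha\Vdash\dot\chi(\pi_\alpha\dot w)=c_\alpha.\tag{2.4}$$
Let $e_\alpha$ be an injective sequence in $I$ whose range contains $s(p_\alpha)$. We make it begin with $(v_1,\alpha_1),\dots,(v_n,\alpha_n)$, followed by the elements of $E$ in a fixed order. Label $\alpha$ by $c_\alpha$ together with the sequence of rows of $p_\alpha$ at $e_\alpha(1),e_\alpha(2),\dots$ There are $2^{\aleph_0}$ possible labels.

Apply Lemma 2.3, and consider only $\alpha\in\prod H_i$ from now on. The number $c=c_\alpha$ and the condition
$$p'=\pi_\alpha^{-1}\big(p_\alpha|\pi_\alpha F\big)$$
do not depend on $\alpha$. Since $s(p')\subset F$ and $p'\le p|F$, the conditions $p'$ and $p$ are compatible. By maximality it is enough to prove that
$$\Sigma'=\Sigma\cup\{(\pi p',\pi\dot w,c):\pi\in\Gamma_0(E)\}$$
is admissible.

*Admissibility of $\Sigma'$.* Suppose that some $q$ extends the conditions of finitely many triples from $\Sigma'$ and forces an inequality (2.3) for them to be false. Let the triples not in $\Sigma$ come from $\pi_1,\dots,\pi_r$, and put
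$$D_i=\{\pi_j(v_i,\xi_i):1\le j\le r\}\subset\{v_i\}\times\lambda .$$
The row of $q$ at each point of $D_i$ extends the row of $p'$ at $(v_i,\xi_i)$. Hence the sets $D_i$ are pairwise disjoint. They are also disjoint from $E$.

Let $Z$ be the union of the ranges of the $e_\alpha$, a countable set. Some element of $\Gamma_0(E)$ maps each $D_i$ into $\{v_i\}\times H_i$, and maps all other points of $s(q)\setminus E$ outside $Z$. Apply it to $q$ and to all the triples. Since $\Sigma$, $\Sigma'$ and the problem are invariant, we may thus assume that
$$D_i\subset\{v_i\}\times H_i,\qquad s(q)\cap Z\subset\pi_1F\cup\dots\cup\pi_rF.\tag{2.5}$$
Each $\pi_j$ now agrees on $F$ with some $\pi_{\alpha^j}$. Therefore $\pi_j\dot w=\pi_{\alpha^j}\dot w$ and $\pi_jp'=p_{\alpha^j}|\pi_jF$.

By (2.2) and the equality of labels, the conditions $p_{\alpha^j}$ have identical rows at their common indices. So they are pairwise compatible.

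Each of them is also compatible with $q$. Indeed, by (2.5) a point of $s(q)\cap s(p_{\alpha^j})$ is among the first $|F|$ terms of some sequence $e_{\alpha^l}$. By (2.2) it occupies the same place in $e_{\alpha^j}$, so it belongs to $\pi_jF$. On that set $p_{\alpha^j}$ coincides with $\pi_jp'$, which $q$ extends.

The union of $q$ and the $p_{\alpha^j}$ is thus a condition. It forces $\dot\chi$ to take the prescribed value in every one of our triples. For the triples of $\Sigma$ this follows from the choice of $\dot\chi$, and for the others from (2.4). As $\dot\chi$ is linear and majorized by $\dot\rho$, this condition forces the inequality that $q$ forces to be false. The contradiction completes the proof. ∎

**4. The basic theorem.**

THEOREM 2.5. I. *If all the groups $G(E)$ fulfil* (A), *then* (LE) *holds in $\mathfrak M_d$.*

II. *If all the groups $G(E)$ fulfil* (B), *then* (HB) *holds in $\mathfrak M_d$.*

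Proof. Take a problem of the corresponding type, with $E$, $\mathcal W$ and $\dot\psi$ as above. For $g\in G(E)$ the name $g^{-1}\dot\psi$ is again forced to be a solution. By normality it is again fixed by $\Gamma_0(E)$. For an average $m$ on $G(E)$ let $\dot\psi_m$ name the linear form
$$\sum_gm(g)\,g^{-1}\dot\psi .$$
For $h\in G(E)$ it is forced that $h^{-1}\dot\psi_m=\dot\psi_{mh}$.

Let $\dot w\in\mathcal W$ have support $F\supset E$, and let $S$ be the set of vertices occurring in $F$. The real number named by $(g^{-1}\dot\psi)(\dot w)$ depends only on $g|S$. To see this, suppose that $g'=gh$, where $h$ fixes $S$ pointwise. Then $h\in\Gamma(F)$. The name $(g^{-1}\dot\psi)(\dot w)$ is preserved by $\Gamma_0(F)$, so by Lemma 2.1 it is forced that
$$(g^{-1}\dot\psi)(\dot w)=h^{-1}\big[(g^{-1}\dot\psi)(\dot w)\big]=(g'^{-1}\dot\psi)(\dot w).$$
Writing $\dot c_e$ for this value when $g|S=e$, we have
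$$\dot\psi_m(\dot w)=\sum_e(m|S)(e)\,\dot c_e.\tag{2.6}$$

In $V$ choose a linear form $L$ on the space of all real sequences such that $L(s)\le\limsup s_k$ for bounded $s$. It agrees with the limit on convergent sequences. No new real sequences are added, so in $V[\mathbf G]$ we can define a linear form on $W$ by
$$\varphi(w)=L\big((\psi_{m_k}(w))_k\big),$$
where the $m_k$ are given by (A) or (B). Its name $\dot\varphi$ is preserved by $\Gamma_0(E)$. It is preserved by $G(E)$ as well, provided that for all $h\in G(E)$ and $\dot w\in\mathcal W$ it is forced that
$$\dot\psi_{m_kh}(\dot w)-\dot\psi_{m_k}(\dot w)\to0.\tag{2.7}$$

In case I this sequence is eventually zero, by (A) and (2.6). Moreover all the forms $g^{-1}\dot\psi$ equal $\dot\rho$ on $\dot W_1$, and each $m_k$ has sum $1$. Hence $\varphi=\rho$ on $W_1$.

In case II the numbers $c_e$ all lie between $-\rho(-w)$ and $\rho(w)$, so (2.7) follows from (B) and (2.6). Since $m_k\ge0$, the numbers $\psi_{m_k}(w)$ lie between the same bounds. Hence $\varphi\le\rho$.

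In both cases $\varphi$ is a solution, and by (2.1) its name is preserved by $\Gamma(E)$. Form the name that contains $(\dot w,c)$ under the condition $p$ whenever $\dot w\in\mathcal W$ and $p\Vdash\dot\varphi(\dot w)=c$. It is symmetric, with support $E$, and its value is $\varphi$. So $\varphi\in\mathfrak M_d$. ∎

## § 3. Independence of the two extension principles

**1. The four cases.**

THEOREM 3.1. *In $\mathfrak M_d$ the principle* (HB) *holds if and only if $d\le2$, and* (LE) *holds if and only if $d=1$ or $d=\infty$. For every $d$ the sequence $(\mathbf T_n)$ has no choice function in $\mathfrak M_d$.*

Proof. The positive assertions follow from Theorems 1.3 and 2.5. For the negative ones we argue in $\mathfrak M_d$.

Let $3\le d\le\infty$. Attach an unknown $y_{uv}$ to each directed edge of $\mathbf T$, and consider the system
$$0\le y_{uv}\le1,\qquad y_{uv}+y_{vu}=1,\qquad y_{uv}+y_{uv'}+y_{uv''}\le1,\tag{3.1}$$
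where $v,v',v''$ run over distinct neighbours of $u$. By Lemma 2.2 a solution would be constant on some component. The equations make this constant $1/2$, which violates the last inequality. So (3.1) has no solution.

On the other hand, (HB) would give one. Let $W$ be the space of bounded functions on $\mathbf T$ that vanish outside finitely many components, and put
$$\rho(f)=\sum_n\sup_{\mathbf T_n}f .$$
A linear form $t\le\rho$ is positive and takes the value $1$ at the indicator of each component. For a directed edge $(u,v)$ let $A_{uv}$ be the set of vertices of its component that are nearer to $v$ than to $u$. The sets $A_{uv}$ and $A_{vu}$ partition the component, and $A_{uv},A_{uv'},A_{uv''}$ are disjoint. So $y_{uv}=t(1_{A_{uv}})$ solves (3.1). Hence (HB) fails.

Now let $2\le d<\infty$. In $R^{(\mathbf T)}$ consider the vectors
$$b_v=\sum_{u\text{ adjacent to }v}\delta_u-d\,\delta_v .$$
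They are linearly independent. Indeed, given a non-trivial finite combination, fix a root in a component where it has a non-zero coefficient. Among the vertices of that component with non-zero coefficient take one, $v$, farthest from the root. It has a neighbour $u$ still farther away, and $\delta_u$ occurs in no other term of the combination.

By (LE) there would be a linear form $t$ with $t(b_v)=1$ for all $v$. But $t(\delta_v)$ is constant on some component, by Lemma 2.2, and there $t(b_v)=0$. Hence (LE) fails.

Finally, the indicator of the range of a choice function for $(\mathbf T_n)$ would be constant on no component. ∎

**2. Consequences of the case $d=\infty$.**

COROLLARY 3.2. *In $\mathfrak M_\infty$ every system of real linear equations, each in finitely many unknowns, is solvable as soon as its finite subsystems are. The system* (3.1) *has solvable finite subsystems and no solution.*

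Proof. Let $J$ be the set of unknowns. Finite solvability implies that the right-hand sides define a linear form on the span of the left-hand sides in $R^{(J)}$. Any extension of this form is a solution.

A finite part of (3.1) involves finitely many components. Choose a vertex in each of them. Put $y_{uv}=1$ if the chosen vertex lies in $A_{uv}$, and $y_{uv}=0$ otherwise. ∎

COROLLARY 3.3. *In $\mathfrak M_\infty$, for every subfield $K$ of the complex field $\mathbb C$, the $K$-linear forms separate the points of every linear space over $K$.*

Proof. Let $w\ne0$ in a space $W$ over $K$. Then $w\otimes1\ne0$ in $W\otimes_K\mathbb C$, since its vanishing would be witnessed in a finite-dimensional subspace of $W$. By (LE) there is a real linear form $t$ with $t(w\otimes1)=1$. The form $z\mapsto t(z)-it(iz)$ is complex linear and does not vanish at $w\otimes1$. Normalize it, and compose it with a $K$-linear projection of $\mathbb C$ onto $K$. Such a projection exists because $\mathbb C$ is well-orderable. ∎

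Remark. Luxemburg and Väth [9] proved that (HB) holds if every non-zero Banach space has a non-zero continuous linear form. So $\mathfrak M_\infty$ contains a non-zero Banach space whose points are separated by linear forms, although only the zero form is continuous.

## § 4. Equivalent forms of the relative Krein Theorem

**1. The equivalences.** Besides (K\*) we consider three statements.

(R) *Every problem, in the sense of § 2, has a solution.*

A point $a$ of a convex set $C$ is *relatively internal* if for each $c\in C$ there is $\varepsilon>0$ with $a+\varepsilon(a-c)\in C$. The relative form of the separation theorem ([5], Lemma 2.1) is the following.

(E\*) *If a convex subset $C$ of a linear space has a relatively internal point and $0\notin C$, then some linear form on the space is non-negative on $C$ and not identically zero on $C$.*

The last statement extends Theorem 1.1 of [5] to an arbitrary index set $J$. Let $K\subset J$. For $j\notin K$ let $p_j\le q_j$ be real numbers, and for $j\in K$ let $p_j=-\infty$, $q_j=+\infty$. For $y\in R^{(J)}$ put
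$$\langle p,q,y\rangle=\sum_{y_j<0}p_jy_j+\sum_{y_j>0}q_jy_j .$$

(M\*) *Let $X$ be a linear space, $C\subset X\times R^{(J)}$ a non-empty convex set, and $f$ a finite convex function on $X\times R^{(J)}$. Suppose that for each $(x,y)\in C$ there are $(x',y')\in C$ and $s>0$ with $y'|K=-s\,y|K$. If $\langle p,q,y\rangle+f(x,y)\ge0$ on $C$, then there is $t\in R^J$ with $p\le t\le q$ and $\sum_jt_jy_j+f(x,y)\ge0$ on $C$.*

The hypothesis on $C$ is Tuy's condition $(\mathrm S_K)$.

THEOREM 4.1. *In ZF each of* (R), (K\*), (E\*), (M\*) *is equivalent to the conjunction of* (HB) *and* (LE). *The case $K=\emptyset$ of* (M\*) *is equivalent to* (HB).

Proof. Both (HB) and (LE) are special cases of (R). Conversely, (R) follows by applying (HB) on $W_1$ and then (LE).

1) (R) $\Rightarrow$ (K\*). The hypothesis says that $X+N=X-N$, so this set is a subspace $Y_1$. Let $f$ be a positive form on $X$. The function
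$$\rho(y)=\inf\{f(x):x\in X,\ x-y\in N\}$$
is finite and sublinear on $Y_1$. It equals $f$ on $X$ and is non-positive on $-N$. A linear form on $Y$ majorized by $\rho$ on $Y_1$ is therefore a positive extension of $f$.

2) (K\*) $\Rightarrow$ (E\*). Let $a$ be relatively internal in $C$. Put $X=Ra$ and $N=\{sc:s\ge0,\ c\in C\}$. Since $0\notin C$, we have $-a\notin N$, so $f(sa)=s$ is a positive form on $X$. Since $a$ is relatively internal, $-C\subset X+N$. Hence $X+N$ is a subspace and equals $X-N$. A positive extension of $f$ has the required properties.

3) (E\*) $\Rightarrow$ (R). In $W\times R$ take
$$C=\{(w,s):w\in W_1,\ s>\rho(w)\}.$$
The point $(0,1)$ is relatively internal, and $0\notin C$. The form given by (E\*) is positive at $(0,1)$, since otherwise it would vanish on $C$. After normalization it reads $s-\psi(w)$, and then $\psi\le\rho$ on $W_1$.

4) (R) $\Rightarrow$ (M\*). By the hypothesis on $C$, the cone $D=\{s\,y|K:s\ge0,\ (x,y)\in C\}$ is a subspace. Put $W=R^{(J)}$ and $W_1=\{w:w|K\in D\}$. For $w\in W_1$ let
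$$\rho(w)=\inf\{\langle p,q,w+sy\rangle+sf(x,y):s\ge0,\ (x,y)\in C\}.$$
We have $\rho(w)<+\infty$, because $(w+sy)|K$ can be made zero. By convexity $\rho$ is subadditive and positively homogeneous, and by the assumed inequality $\rho(0)=0$. Hence $\rho(w)+\rho(-w)\ge0$, so $\rho$ is finite.

Let $\psi$ be a solution, and put $t_j=\psi(\delta_j)$. Taking $w=\pm\delta_j$ and $s=0$ gives $p_j\le t_j\le q_j$ for $j\notin K$. Taking $w=-y$ and $s=1$ gives $-\psi(y)\le f(x,y)$ on $C$. If $K=\emptyset$, then $W_1=W$ and only (HB) has been used.

5) (M\*) with $K=\emptyset$ $\Rightarrow$ (HB). Given a sublinear $\rho$ on $W$, take $J=W$, $X=\{0\}$, $f=0$ and
$$p_j=-\rho(-j),\qquad q_j=\rho(j),\qquad C=\Big\{(0,y):\sum_jy_j\,j=0\Big\}.$$
On $C$ we have $\langle p,q,y\rangle=\sum_j\rho(y_jj)\ge0$. The resulting $t$ annihilates the subspace $C$. Thus $j\mapsto t_j$ is linear, and $t_j\le\rho(j)$.

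6) (M\*) $\Rightarrow$ (LE). Given a form $f_0$ on a subspace $X\subset Y$, take $J=K=Y$ and
$$C=\Big\{(x,y)\in X\times R^{(Y)}:\sum_jy_j\,j=x\Big\},\qquad f(x,y)=-f_0(x).$$
The set $C$ is a subspace. On it $\langle p,q,y\rangle=+\infty$ unless $y=0$, and then $x=0$. So (M\*) applies and gives $\sum_jt_jy_j=f_0(x)$ on $C$. This says that $j\mapsto t_j$ is a linear extension of $f_0$. ∎

Remarks. 1. The derivation of (K\*) in [5] produces a positive form on the subspace $Y_1$ of step 1. The passage from $Y_1$ to $Y$, harmless under the axiom of choice, is an application of (LE).

2. In the finite theorem of [5] a multiplier may also be confined to a half-line. This cannot be allowed in (M\*), even under the axiom of choice. Take $J=K=\{0,1,\dots\}$, $X=\{0\}$, $p_j=0$, $q_j=+\infty$, $C=\{y:\sum y_j=0\}$ and $f(y)=\sum jy_j$. Every non-zero $y\in C$ has $\langle p,q,y\rangle=+\infty$, so the hypotheses hold. The conclusion would give $t_0=t_j+j\ge j$ for all $j$.

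**2. The position of these propositions.** Zapletal ([15], Theorem 1.1) proved that ZF, dependent choice (DC) and (BPI) are jointly consistent with the absence of a Vitali set. Here a Vitali set is a subset of $\{0,1\}^\omega$ meeting each class of eventual equality exactly once. We use his theorem only in part III below.

THEOREM 4.2. *Suppose that ZF is consistent. Then, over ZF, the equivalent statements* (R), (K\*), (E\*), (M\*):

I. *follow neither from* (HB) *alone nor from* (LE) *alone;*

II. *do not imply choice for countable families of pairs, and hence imply neither* (BPI) *nor the axiom of choice;*

III. *do not follow from* (BPI) *together with* (DC).

Proof. By Theorems 3.1 and 4.1, the models $\mathfrak M_2$ and $\mathfrak M_\infty$ prove I. In $\mathfrak M_1$ the four statements hold, while the pairs $\mathbf T_n$ have no choice function. Since (BPI) implies choice for families of finite sets [7], this proves II.

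For III we show, by the type of argument used in [10] over the rationals, that (LE) yields a Vitali set. Let $\Omega$ be the set of binary sequences that are not eventually constant, and let $\tau:\Omega\to\Omega$ be addition of $1$ with carry. This is a bijection whose orbits are infinite and are exactly the classes of eventual equality.

The vectors $\delta_{\tau x}-\delta_x$ are therefore linearly independent in $R^{(\Omega)}$. By (LE) some linear form $t$ takes the value $1$ at all of them. The set $\{x:0\le t(\delta_x)<1\}$ meets each orbit exactly once. Together with the two constant sequences it is a Vitali set. So (LE) fails in Zapletal's model. ∎

## References

[1] N. Dobrinen, *Forcing in Ramsey theory*, RIMS Kôkyûroku 2042 (2017), pp. 17–33.

[2] P. Erdős and R. Rado, *A partition calculus in set theory*, Bull. Amer. Math. Soc. 62 (1956), pp. 427–489.

[3] J. D. Halpern and A. Lévy, *The Boolean prime ideal theorem does not imply the axiom of choice*, Proc. Sympos. Pure Math. 13, Part I (1971), pp. 83–134.

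[4] N. Harman and A. Snowden, *Oligomorphic groups and tensor categories*, arXiv:2204.04526.

[5] Hoang Tuy, *Convex inequalities and the Hahn–Banach Theorem*, Dissertationes Math. 97, Warszawa 1972.

[6] P. Howard and E. Tachtsis, *On vector spaces over specific fields without choice*, Math. Logic Quart. 59 (2013), pp. 128–146.

[7] T. Jech, *The axiom of choice*, Amsterdam 1973.

[8] J. Łoś and C. Ryll-Nardzewski, *On the application of Tychonoff's theorem in mathematical proofs*, Fund. Math. 38 (1951), pp. 233–237.

[9] W. A. J. Luxemburg and M. Väth, *The existence of non-trivial bounded functionals implies the Hahn–Banach extension theorem*, Z. Anal. Anwendungen 20 (2001), pp. 267–279.

[10] M. Morillon, *Linear forms and axioms of choice*, Comment. Math. Univ. Carolin. 50 (2009), pp. 421–431.

[11] — *Linear extenders and the Axiom of Choice*, Comment. Math. Univ. Carolin. 58 (2017), pp. 419–434; numbering as in arXiv:1901.05146.

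[12] — *Multiple Choices imply the Ingleton and Krein–Milman axioms*, arXiv:1901.04021.

[13] D. Pincus, *Independence of the prime ideal theorem from the Hahn Banach theorem*, Bull. Amer. Math. Soc. 78 (1972), pp. 766–770.

[14] B. Ransom, *On BPI in symmetric extensions, Part 1*, preprint, 2025.

[15] J. Zapletal, *The Boolean prime ideal theorem and Vitali sets*, arXiv:2609.17087.
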